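\documentclass[12pt,a4paper]{article}
\usepackage{amsfonts,amsmath,amsthm,enumerate}
\usepackage{natbib}
\setcitestyle{authoryear,open={(},close={)}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\def\d{{\rm d}}
\def\E{{\rm E}}
\def\P{{\rm P}}
\newcommand{\BR}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dv}{div}

\begin{document}

\title{When is the Doob Fiducial Distribution Exact?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Bissiri, Holmes and Walker define a fiducial distribution as the law of the limit of a statistic when the unseen observations are imputed one at a time. Their theory concerns the existence of this limit. We ask when the construction can be exact, in the sense that its probability statements about each new observation and about the parameter are jointly calibrated at every sample size. For a real parameter and real observations we show that, subject to a regularity condition, an exact construction which ignores the order of the data exists in two cases and no others. These are the location families, and the exponential families with a monotonicity property which holds for all log-concave densities. In both cases the predictive rule is unique and the limit has Fisher's fiducial distribution, even when that distribution is not the posterior for any prior.
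\end{abstract}

Keywords: Ancillarity; Calibration; Confidence distribution; Exponential family; Predictive resampling; Siegmund duality.

\section{Introduction}

\cite{Fisher1930} wanted a distribution for a parameter which needs no prior and whose probability statements are correct in repeated sampling. One is available when there is a real sufficient statistic, and also, after conditioning on the differences between the observations, when the parameter is a location \citep{Fisher1934,Pitman1939}. Much later work tries to get beyond these two cases, or to say in what sense the distributions obtained at different sample sizes fit together; see \cite{Zabell1992}, \cite{Hannig2016} and \cite{Dawid2020}.

\cite{BHW2025} address both matters with one definition. Following \cite{Doob1949} and \cite{Fong2023}, they continue the observed statistic by a recursion $T_{m+1}=H_m(T_m,Z_m)$ with independent innovations $Z_m$, and call the law of the limit the Doob fiducial distribution. No inversion is needed, and the distributions at successive sample sizes are automatically coherent. Fisher's calibration, however, is lost in their examples. For a normal mean they obtain the variance $\sigma^2\sum_{m>n}m^{-2}$ in place of $\sigma^2/n$. It is natural to ask whether a better recursion would restore it. If this were possible in every model, the result would be the general fiducial argument that Fisher was looking for.

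We answer the question for regular one-parameter problems, and the answer has two parts. First, Fisher's distribution is itself a Doob fiducial distribution in every log-concave exponential family with an open natural parameter space. By a theorem of \cite{Lindley1958} it is consistent with Bayesian updating only for the normal and gamma families, so the sequential definition supplies a coherence which Bayes' theorem cannot. Second, and this is the main result, exponential and location families are the only models in which any regular recursion can be exact without depending on the order of the data. We assume neither a sufficient statistic nor a group. The proof shows that one or the other must be present.

\subsection{The set up}

Let $\X$ and $\Theta$ be open intervals. Under $\P_\theta$ the observations $X_1,X_2,\ldots$ are independent, with distribution function $F_\theta$ and a positive $C^\infty$ density $f_\theta$ on $\X$. We assume that $f_\theta(x)$ is continuous in $\theta$ and that different values of $\theta$ give different densities. The likelihood is $L_n(\theta,x)=\prod_{i=1}^nf_\theta(x_i)$.

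We let the imputation depend on the whole past, so that the negative result covers recursions with any amount of memory.

\begin{definition}
A recursion consists of predictive distribution functions $Q_m(\cdot\mid x_{1:m})$ on $\X$ and statistics $T_m(x_{1:m})$, $m\ge1$, with the following property. If we start from any sample $x_{1:n}$ and generate
\begin{equation}\label{eq:rec}
X_{m+1}=Q_m^{-1}(Z_m\mid X_{1:m}),\quad m\ge n,
\end{equation}
with $(Z_m)$ independent and uniform on $(0,1)$, then $T_m$ converges almost surely to some $T_\infty\in\Theta$. The Doob fiducial distribution is $\Pi_n(\theta\mid x_{1:n})=\P(T_\infty\le\theta)$.
\end{definition}

Conditioning on the first imputed value gives the coherence property
\begin{equation}\label{eq:coh}
\Pi_n(\theta\mid x_{1:n})=\int\Pi_{n+1}(\theta\mid x_{1:n},y)\,Q_n(\d y\mid x_{1:n}).
\end{equation}
Equation \eqref{eq:rec} can also be solved for the innovation. For real data this gives
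\[
U_m=Q_m(X_{m+1}\mid X_{1:m}).
\]

\begin{definition}\label{def:exact}
A recursion is order-free if every $\Pi_n(\theta\mid x_{1:n})$ is symmetric in $x_1,\ldots,x_n$. It is exact if, for every $n\ge1$ and $\theta$, the variables
\[
U_1,\ \ldots,\ U_{n-1},\ \Pi_n(\theta\mid X_{1:n})
\]
are independent and uniform under $\P_\theta$.
\end{definition}

The condition on the $U_m$ says that \eqref{eq:rec} is a true data generating equation: the real innovations have the law given to the imputed ones. This is calibration in the prequential sense of \cite{Dawid1984}. The condition on $\Pi_n$ says that fiducial quantiles are exact confidence limits, and remain so given the past innovations. For monotone recursions it follows from the first condition; see Proposition~\ref{prop}.

\subsection{Demonstrative illustration}\label{ss:gamma}

Take the ${\rm Ga}(a,\theta)$ model with known shape $a$, and write $S_m=X_1+\cdots+X_m$. The plug-in recursion of \cite{BHW2025} is $S_{m+1}=S_m\{1+Z_m/(ma)\}$ with $Z_m\sim{\rm Ga}(a,1)$. Real data do not obey this equation. Under every $\P_\theta$ the ratios $V_m=S_m/S_{m+1}$ are independent ${\rm Beta}(ma,a)$ variables, which suggests using
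\[
S_{m+1}=S_m/V_m,\qquad V_m\sim{\rm Beta}(ma,a).
\]
Started from the observed sum $s_n$, the maximum likelihood estimator becomes $T_m=ma\,V_n\cdots V_{m-1}/s_n$. For real data $ma\,V_n\cdots V_{m-1}=ma\,S_n/S_m\to\theta S_n$, which is ${\rm Ga}(na,1)$. Hence $T_\infty\sim{\rm Ga}(na,s_n)$, and this is Fisher's distribution.

Section 2 reviews the earlier work. Section 3 states and proves the two theorems. Section 4 gives models with and without an exact recursion, and Section 5 discusses what remains open.

\section{Background}

The closest result is that of \cite{Lindley1958}. He showed that Fisher's distribution $1-F_\theta(x)$ is a posterior only when the model can be transformed into a location family, and that among continuous exponential families this leaves the normal and the gamma. See \cite{TL2015} and \cite{VM2015} for modern accounts. In that setting the update is Bayes' theorem and the unknown is a single prior. Here the unknown is a sequence of arbitrary predictive rules, and the class of solutions is larger.

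\citet[Section 2]{MH2016} give sufficient conditions for a generalized fiducial distribution to have exact coverage at a given sample size. Their examples are location, scale and exponential families. They give no converse, and for other models they obtain higher order approximations. For predictive resampling, the calibration results we know are asymptotic, as in \cite{FY2024} and \cite{WFF2026}. \cite{LT2026} show that order invariance of natural gradient learning forces an exponential family. Their theorem concerns gradient updates of a point estimate and involves no calibration.

Several ingredients of our construction are known. \cite{Faulkenberry1973} obtained prediction intervals by conditioning on the sufficient statistic of past and future data together. \cite{OQ1973} showed that such conditional probability integral transforms are independent and uniform. The monotonicity of a summand in a sum of log-concave variables is due to \cite{Efron1965}. The forward chain that we use is the dual, in the sense of \cite{Siegmund1976}, of the chain of sufficient statistics read backwards. What we add on this side is that the dual chain converges and that its limit has Fisher's law. In the converse we describe an ancillary by its tangent vector field, as in \cite{FR1995}.

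\section{General Models}

The two classes of models are as follows.
\begin{enumerate}
\item[(E)] $f_\theta(x)=e^{\theta x-\kappa(\theta)}h(x)$, and $\Theta$ is the whole natural parameter space. For each $m\ge1$ and $s\in m\X$, the parameter-free function
\begin{equation}\label{eq:K}
K_m(s,t)=\P(S_m\ge s\mid S_{m+1}=t),\qquad t\in(m+1)\X,
\end{equation}
has a version which is continuous and nondecreasing in $t$.
\item[(L)] $\X=\Theta=\BR$ and $f_\theta(x)=f_0(x-\theta)$, with $\int f_0^n<\infty$ for every $n$.
\end{enumerate}

\begin{theorem}\label{th:exist}
Every model in {\rm(E)} or {\rm(L)} has an exact order-free recursion with strongly consistent $T_m$. In class {\rm(E)} it is given, with $s_m=x_1+\cdots+x_m$, by
\begin{equation}\label{eq:E}
Q_m(y\mid x_{1:m})=K_m(s_m,s_m+y),\qquad
\Pi_n(\theta\mid x_{1:n})=\P_\theta(S_n\ge s_n).
\end{equation}
In class {\rm(L)} it is given, with $I_n(x)=\int L_n(\theta,x)\,\d\theta$, by
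\begin{equation}\label{eq:L}
Q_m(\d y\mid x_{1:m})=\frac{I_{m+1}(x_{1:m},y)}{I_m(x_{1:m})}\,\d y,\qquad
\Pi_n(\d\theta\mid x_{1:n})=\frac{L_n(\theta,x)}{I_n(x)}\,\d\theta .
\end{equation}
The condition on \eqref{eq:K} holds whenever $h$ is log-concave.
\end{theorem}

Call a recursion \emph{smooth} if $Q_m(y\mid x)$ is $C^\infty$ in $(x,y)$ with a positive density $q_m=\partial_yQ_m$, and $\Pi_n(\theta\mid x)$ is $C^\infty$ in $x$. Call it \emph{regular} if it is smooth and at least one of the following holds.
\begin{enumerate}
\item[(A)] Each $Q_m(y\mid x)$ is real analytic in $(x,y)$.
\item[(B)] For no $n$ is there a nonconstant smooth curve in $\X^n$ along which the likelihood functions $L_n(\cdot,x)$ span a finite-dimensional space.
\end{enumerate}
Condition (A) concerns only the recursion, and (B) only the model.

\begin{theorem}\label{th:main}
Suppose that a model has a regular, exact, order-free recursion. Then, after a smooth monotone change of the variable $x$ and a continuous increasing change of $\theta$, either
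\begin{enumerate}[i)]
\item the model is in {\rm(E)}, and $Q_m$ and $\Pi_n$ are given by \eqref{eq:E} for all $m,n$; or
\item the model is in {\rm(L)}, and $Q_m$ and $\Pi_n$ are given by \eqref{eq:L} for all $m,n$.
\end{enumerate}
\end{theorem}

The coordinates in the theorem are determined by the model up to affine maps. In (L), for instance, the translations are the maps $F_{\theta'}^{-1}\circ F_\theta$. So a model has at most one such predictive rule. The last result shows that, for monotone recursions, exactness asks no more than that \eqref{eq:rec} be true of the real data.

\begin{proposition}\label{prop}
Suppose that a recursion is smooth and that, under every $\P_\theta$, the $U_m$ are independent and uniform and $T_m\to\theta$ almost surely. If each $T_m$ is nondecreasing in $X_1$ when $U_1,\ldots,U_{m-1}$ are held fixed, then the recursion is exact.
\end{proposition}

\subsection{Proof of Theorem \ref{th:exist}}

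Consider first class (E). We use two standard facts about an exponential family whose natural parameter space is open \citep{BN1978}. The mean $\kappa'$ is an increasing homeomorphism from $\Theta$ onto $\X$. For $x\in\X$, the function $\theta\mapsto F_\theta(x)$ decreases continuously from $1$ to $0$. Define $T_m$ by $\kappa'(T_m)=S_m/m$, and put
\[
R_m(s,\theta)=\P_\theta(S_m\ge s),\qquad s\in m\X .
\]
This function is continuous and strictly increasing in $\theta$. It lies between $\{1-F_\theta(s/m)\}^m$ and $1-F_\theta(s/m)^m$, so its range is $(0,1)$. By \eqref{eq:K},
\begin{equation}\label{eq:tower}
R_m(s,\theta)=\E_\theta\,K_m(s,S_{m+1}).
\end{equation}
It follows that $K_m(s,\cdot)$ has infimum $0$ and supremum $1$. It equals $1$ when $t-s\ge\sup\X$ and $0$ when $t-s\le\inf\X$. Thus $Q_m$ in \eqref{eq:E} is a continuous distribution function on $\X$. It is jointly measurable because $K_m$ is monotone in $s$ and continuous in $t$.

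Under \eqref{eq:rec}, the sum $S_{m+1}$ given $S_m=s$ has distribution function $K_m(s,\cdot)$. Let $S'$ be independent of the imputation, with the law that $S_{m+1}$ has under $\P_\theta$. By \eqref{eq:tower},
\[
\E\{R_{m+1}(S_{m+1},\theta)\mid S_m=s\}=\P(S_{m+1}\le S'\mid S_m=s)=\E\,K_m(s,S')=R_m(s,\theta).
\]
So $M_m(\theta)=R_m(S_m,\theta)$, $m\ge n$, is a bounded martingale for the imputation, with an almost sure limit $M_\infty(\theta)$.

If $\limsup T_m>\theta$, then $S_m/m\ge\kappa'(\theta)+\delta$ along a subsequence for some $\delta>0$, and the weak law of large numbers under $\P_\theta$ gives $M_\infty(\theta)=0$. In the same way, $\liminf T_m<\theta$ gives $M_\infty(\theta)=1$. Applying this to all rational $\theta$ shows that $T_m$ has an almost sure limit $T_\infty\in[\inf\Theta,\sup\Theta]$. Taking expectations,
\[
\P(T_\infty<\theta)\le R_n(s_n,\theta)\le\P(T_\infty\le\theta).
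\]
The middle term is continuous with range $(0,1)$. Hence $T_\infty\in\Theta$ almost surely, and $\Pi_n$ is as in \eqref{eq:E}. It is clearly symmetric.

For exactness, work under $\P_\theta$, where $U_m=K_m(S_m,S_{m+1})$. The conditional law of $S_m$ given $(S_{m+1},S_{m+2},\ldots)$ depends only on $S_{m+1}$ and has a density. Almost surely its survival function agrees with $K_m(\cdot,S_{m+1})$ at all rational points, and hence everywhere by monotonicity. So $U_m$ is uniform and independent of $(S_{m+1},S_{m+2},\ldots)$. For $m<n$, the variables $U_{m+1},\ldots,U_{n-1}$ and the uniform variable $R_n(S_n,\theta)$ are functions of that sequence. This proves exactness.

Now let $h$ be log-concave, and extend it by zero outside $\X$. Replacing it by some $f_\theta$, we may take it bounded and integrable. With $h_m$ its $m$-fold convolution,
\begin{equation}\label{eq:Kformula}
K_m(s,t)=\frac{1}{h_{m+1}(t)}\int_s^\infty h_m(r)\,h(t-r)\,\d r .
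\end{equation}
The integral and the denominator are convolutions of an integrable function with a bounded one, and so are continuous in $t$. Log-concavity gives $h(t-r)h(t'-r')\ge h(t-r')h(t'-r)$ for $r<r'$ and $t<t'$. Multiplying by $h_m(r)h_m(r')$ and integrating over $r<s\le r'$ gives $K_m(s,t')\ge K_m(s,t)$.

Class (L) is classical. The integrals $I_n$ are finite by H\"older's inequality. Under \eqref{eq:L} the imputed values are conditionally i.i.d.\ from $f_\theta$, given a $\theta$ drawn from the stated $\Pi_n$. We take $T_m$ to be the sample median minus the median of $f_0$, which converges to this $\theta$. Under every $\P_\theta$, the function $I_n(0,\cdot)$ is the density of $(X_2-X_1,\ldots,X_n-X_1)$. So $U_1,\ldots,U_{n-1}$ are the successive conditional probability integral transforms of these differences, and $\Pi_n(\theta\mid X_{1:n})$ is the conditional survival function of $X_1$ given the differences, evaluated at $X_1$. These variables are independent and uniform. \qed

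\subsection{Proof of Theorem \ref{th:main}}

The plan is to turn exactness into a linear differential equation for $\Pi_n$, with one equation for each ordering of the data. Unless the model is exponential, we show that the equations are compatible only if they coincide, and this produces the group.

A vector field $W$ acts on functions by $W\psi=\sum_iW^i\partial_i\psi$. Its image under a permutation $\sigma$ of the coordinates is $W^\sigma(x)=\sigma W(\sigma^{-1}x)$. We write $e_1,\ldots,e_n$ for the coordinate vectors and $\one=e_1+\cdots+e_n$.

Put $u_m=Q_m(x_{m+1}\mid x_{1:m})$ and $u=(u_1,\ldots,u_{n-1})$, and let $U$ be the corresponding random vector. The map $x\mapsto(x_1,u)$ is a diffeomorphism from $\X^n$ onto $\X\times(0,1)^{n-1}$, with Jacobian $J_n=q_1\cdots q_{n-1}$. Let $\xi_n$ be the vector field which is $\partial/\partial x_1$ in the coordinates $(x_1,u)$, and set $W_n=J_n\xi_n$. Explicitly,
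\begin{equation}\label{eq:W}
W_1=e_1,\qquad W_{n+1}=q_nW_n-(W_nQ_n)\,e_{n+1}.
\end{equation}
Under (A), each $W_n$ is analytic. Since $\d x=J_n^{-1}\,\d x_1\,\d u$, we have $\dv W_n=0$.

\begin{lemma}\label{lem:transport}
For a smooth exact recursion, after replacing $x$ by $-x$ if necessary,
\begin{equation}\label{eq:transport}
W_n\Pi_n(\theta\mid\cdot)=-L_n(\theta,\cdot)\qquad\mbox{for all $n$ and $\theta$.}
\end{equation}
For almost every $u$ we have $\Pi_n(\theta\mid x)=\P_\theta(X_1\ge x_1\mid U=u)$. In particular $\Pi_1(\theta\mid x)=1-F_\theta(x)$.
\end{lemma}

\begin{proof}
Fix $n$ and $\theta$, and write $p(x_1,u)$ for $\Pi_n(\theta\mid x)$. The density of $(X_1,U)$ is $k=L_n/J_n>0$. By exactness, the map $\Psi(x_1,u)=(p,u)$ carries this law to Lebesgue measure on the unit cube. For any compact box $D$, therefore,
\[
\int_Dk\ \le\ {\rm Leb}\{\Psi(D)\}\ \le\ \int_D|\partial p/\partial x_1|,
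\]
the second inequality by Fubini's theorem. So $|\partial p/\partial x_1|\ge k$ everywhere, and the derivative has constant sign. As $0\le p\le1$, it follows that $\int|\partial p/\partial x_1|\le1=\int k$. Thus $|\partial p/\partial x_1|=k$, and for almost every $u$ the function $p(\cdot,u)$ runs from $0$ to $1$ or from $1$ to $0$.

The direction is the same for $\theta<\theta'$, since $\Pi_n(\theta\mid\cdot)\le\Pi_n(\theta'\mid\cdot)$. It is the same for $n$ and $n+1$, since \eqref{eq:coh} says that $\Pi_n$ is the average of $\Pi_{n+1}$ over $u_n$. Replacing $x$ by $-x$ reverses it, so we may suppose that $\partial p/\partial x_1=-k$.
\end{proof}

Because $\Pi_n$ and $L_n$ are symmetric, every $W_n^\sigma$ satisfies \eqref{eq:transport}. Hence any difference $\zeta=W_n^\sigma-W_n^\tau$ has
\begin{equation}\label{eq:zeta}
\dv\zeta=0,\qquad\zeta\,\Pi_n(\theta\mid\cdot)=0\quad\mbox{for all }\theta.
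\end{equation}

We study these equations near the diagonal. Write $x=\bar x\one+\eps$, where $\bar x$ is the sample mean, and let $O_j$ denote a smooth function which is locally $O(|\eps|^j)$. Call the model \emph{exponential} if $\log f_\theta(x)$ is the sum of $\eta(\theta)t(x)$, a function of $\theta$ and a function of $x$, where $t$ is smooth and $t'>0$.

\begin{lemma}\label{lem:two}
Suppose that the model is not exponential, and let $n\ge2$. There are a point $c\in\X$ and symmetric functions $A,B$ near $c\one$, both smooth functions of a pair $\Pi_n(\theta_1\mid\cdot),\Pi_n(\theta_2\mid\cdot)$, such that
\[
A=a(\bar x)|\eps|^2+O_3,\qquad B=\bar x+O_2,\qquad a(c)>0 .
\]
\end{lemma}

\begin{proof}
On the hyperplane $\sum\eps_i=0$ there is no nonzero symmetric linear form, and every symmetric quadratic form is a multiple of $|\eps|^2$. With $\ell_\theta=\log f_\theta$, this gives
\begin{align*}
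\Pi_n(\theta\mid x)&=\alpha_\theta(\bar x)+\beta_\theta(\bar x)|\eps|^2+O_3,\\
L_n(\theta,x)&=f_\theta(\bar x)^n\{1+\tfrac12\ell_\theta''(\bar x)|\eps|^2\}+O_3 .
\end{align*}
Let $\overline W$ be the average of all the $W_n^\sigma$. It is invariant under permutations, so it is tangent to the diagonal and maps $O_3$ terms to $O_3$ terms. Moreover
\[
\overline W\bar x=w_0(\bar x)+w_1(\bar x)|\eps|^2+O_3,\qquad
\overline W|\eps|^2=w_2(\bar x)|\eps|^2+O_3,
\]
with smooth $w_0,w_1,w_2$ free of $\theta$. Since $\overline W$ satisfies \eqref{eq:transport}, comparing coefficients gives
\begin{equation}\label{eq:jets}
w_0\alpha_\theta'=-f_\theta^n,\qquad
w_0\beta_\theta'+w_1\alpha_\theta'+w_2\beta_\theta=-\tfrac12f_\theta^n\ell_\theta''.
\end{equation}
In particular $w_0$ and $\alpha_\theta'$ never vanish.

Suppose that $\gamma_\theta=\beta_\theta/\alpha_\theta'$ is the same function $\gamma$ for all $\theta$. Substituting $\beta_\theta=-\gamma f_\theta^n/w_0$ in \eqref{eq:jets} shows that $\ell_\theta''-2n\gamma\ell_\theta'$ is free of $\theta$. For a fixed $\theta_0$, it follows that $\ell_\theta'-\ell_{\theta_0}'=\eta(\theta)\exp(2n\int\gamma)$. The model is then exponential, contrary to assumption.

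So $\gamma_{\theta_1}(c)<\gamma_{\theta_2}(c)$ for some $c,\theta_1,\theta_2$. Near $c\one$ define
\[
B_i=\alpha_{\theta_i}^{-1}\{\Pi_n(\theta_i\mid x)\}=\bar x+\gamma_{\theta_i}(\bar x)|\eps|^2+O_3,
\]
and take $A=B_2-B_1$ and $B=B_1$.
\end{proof}

Every field satisfying \eqref{eq:zeta} annihilates $A$ and $B$. In three dimensions this confines its flow to small loops around the diagonal.

\begin{lemma}\label{lem:loops}
Let $A,B,c$ be as in Lemma \ref{lem:two}, and let $V$ be a three-dimensional subspace of $\BR^n$ containing $\one$. There is a symmetric neighbourhood $C$ of $c\one$ such that the following hold for all small $\delta>0$.
\begin{enumerate}[i)]
\item The set $\Gamma_0=\{x\in C\cap V:A=\delta,\,B=c\}$ is a closed curve which winds once around the diagonal in $V$. It shrinks to $c\one$ as $\delta\to0$.
\item The level sets $\Gamma$ in $C$ of $x\mapsto(A,B,x\bmod V)$, for values near $(\delta,c,0)$, are closed curves uniformly close to $\Gamma_0$. They fill a neighbourhood of $\Gamma_0$ in $\BR^n$.
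\item On these curves $N=\nabla A\times\nabla B\ne0$, where the gradients and cross product are taken in $V$. If $\zeta$ takes values in $V$ and satisfies \eqref{eq:zeta}, then $\zeta=\lambda N$ with $\lambda$ constant on each $\Gamma$.
\end{enumerate}
\end{lemma}

\begin{proof}
Near $c\one$ we may use $(B,\eps)$ as coordinates, and then $A=a(B)|\eps|^2+O_3$. Let $C=\{|B-c|<r,\,|\eps|<r\}$, with $r$ so small that, on the closure of $C$, the radial derivative of $A$ in $\eps$ is positive for $\eps\ne0$. For small $\delta$, each ray from the origin in the plane $V\cap\one^\perp$ meets $\Gamma_0$ once, transversally. This gives i), and shows that $\d A$ and $\d B$ are independent on $V$ along $\Gamma_0$. The map in ii) is therefore a submersion along $\Gamma_0$, which is its whole level set in the closure of $C$. The implicit function theorem and compactness give ii), with $N\neq0$.

For iii), $\zeta$ lies in $V$ and is orthogonal to both gradients, so $\zeta=\lambda N$ with $\lambda$ smooth. The cross product of two gradients has zero divergence. Hence $0=\dv\zeta=N\lambda$, and $\lambda$ is constant along $\Gamma$.
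\end{proof}

We now prove the theorem. In Steps 1--5 the model is assumed not to be exponential. Let $\rho(x_1,x_2,x_3)=(x_2,x_3,x_1)$.

\medskip\noindent
\emph{Step 1: under {\rm(A)}, $W_3^\rho=W_3$.}
Apply Lemma \ref{lem:loops} with $V=\BR^3$ and $\zeta=W_3-W_3^\rho$. Since $A$ and $B$ are symmetric, $\rho$ maps each curve $\Gamma$ to itself. Since $\rho$ is also a rotation, $N^\rho=N$. As $\lambda$ is constant on $\Gamma$, we get $\zeta^\rho=\zeta$ near $\Gamma_0$. But the sum $\zeta+\zeta^\rho+\zeta^{\rho^2}$ telescopes to zero. So $\zeta$ vanishes on an open set, and hence everywhere by analyticity.

\medskip\noindent
\emph{Step 2: under {\rm(B)}, $W_n^\sigma=W_n$ for all $n$ and $\sigma$.}
Otherwise $\zeta=W_n^\sigma-W_n$ has a nonconstant integral curve. Differentiating \eqref{eq:zeta} gives
\[
\zeta(\partial_i\Pi_n)=-\sum_j(\partial_i\zeta^j)\,\partial_j\Pi_n .
\]
Along the curve, the gradient of $\Pi_n(\theta\mid\cdot)$ thus solves a linear differential equation whose coefficients are free of $\theta$. The $n$ functions $\theta\mapsto\partial_i\Pi_n(\theta\mid x)$ therefore stay in the span of their initial values. By \eqref{eq:transport} so does $L_n(\cdot,x)$, which contradicts (B).

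\medskip\noindent
\emph{Step 3: the choice of coordinate.}
In both cases $W=W_3$ is invariant under $\rho$. Its first component $J_3$ is positive, so all three components are. By \eqref{eq:W}, the ratio $W^2/W^1$ is a function $r(x_1,x_2)$. Invariance gives $W^3/W^2=r(x_2,x_3)$ and $W^1/W^3=r(x_3,x_1)$, whence
\[
r(x,y)\,r(y,z)\,r(z,x)=1 .
\]
It follows in turn that $r(x,x)=1$, that $r(y,x)=1/r(x,y)$, and that $r(x,y)=v(y)/v(x)$, where $v=r(x_0,\cdot)$ for a fixed $x_0$.

Take $\int\d x/v(x)$ as the new variable. This preserves all the hypotheses, because $v$ is analytic under (A). Now $W_2$ and $W_3$ are parallel to $\one$. Every level curve of $u_1$ is a graph over the whole of $\X$, and $x_2-x_1$ is constant on it. So $\X+d\subset\X$ for some positive $d$ and some negative $d$, and $\X=\BR$.

\medskip\noindent
\emph{Step 4: $W_n$ is parallel to $\one$ for all $n$.}
Under (B) this follows from Step 2, since $W_n^1=W_n^2$. Under (A) we use induction. Let $n\ge4$ and suppose that $W_{n-1}$ is parallel to $\one$. By \eqref{eq:W}, the image of $W_n$ under the transposition of $j$ and $n$ has the form
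\[
W^{(j)}=b_j\one+d_je_j,\qquad j=1,\ldots,n,
\]
where $W^{(n)}=W_n$. We must show that $d_n=0$.

Take $A,B$ from Lemma \ref{lem:two}. Let $g=\one A/\one B$, the ratio of their derivatives in the direction $\one$, and note that $g=O_2$. Put
\[
\omega_j=\partial_jA-g\,\partial_jB=2a(\bar x)\eps_j+O_2 .
\]
Then $d_j\omega_j=W^{(j)}A-g\,W^{(j)}B$. By \eqref{eq:zeta} the right side does not depend on $j$, so
\begin{equation}\label{eq:omega}
d_1\omega_1=d_{n-1}\omega_{n-1}=d_n\omega_n .
\end{equation}

Apply Lemma \ref{lem:loops} with $V={\rm span}(\one,e_{n-1},e_n)$ and $\zeta=W^{(n)}-W^{(n-1)}$. On the plane $V\cap\one^\perp$ the only relation among $\eps_1,\eps_{n-1},\eps_n$ is $(n-2)\eps_1+\eps_{n-1}+\eps_n=0$, so these three linear forms are pairwise independent. For small $\delta$, therefore, $\omega_1$ takes both signs on $\Gamma_0$ and has no zero there in common with $\omega_{n-1}\omega_n$. Both properties pass to the nearby curves $\Gamma$.

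On each such curve choose a zero of $\omega_1$. At that point \eqref{eq:omega} gives $d_{n-1}=d_n=0$, so $\zeta$ is a multiple of $\one$. Since $\zeta B=0$ and $\one B\ne0$, it vanishes there. By Lemma \ref{lem:loops} it vanishes on the whole curve, and so on an open set. The vectors $\one,e_{n-1},e_n$ are independent, so $d_n=0$ on that set, and hence everywhere by analyticity.

\medskip\noindent
\emph{Step 5: conclusion ii).}
By Step 4, the differences $X_i-X_1$, $i\le n$, are functions of $U_1,\ldots,U_{n-1}$. The law of the infinite sequence of differences is thus free of $\theta$. The empirical distribution centred at the sample median is a function of the differences. It converges almost surely to $F_\theta\{\mu(\theta)+\cdot\}$, where $\mu(\theta)$ is the median of $F_\theta$. This limit is therefore free of $\theta$, and we may write $f_\theta(x)=f\{x-\mu(\theta)\}$.

The function $\mu$ is injective, and is continuous by Scheff\'e's theorem. As $1-F_\theta(x)$ is a distribution function on $\Theta$, it is increasing and onto $\BR$. We take it as the parameter.

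The functions $Q_m$, and hence $J_n$, are invariant under translation. Integrating \eqref{eq:transport} along the line $x+\BR\one$ gives $I_n(x)\le J_n(x)$, with equality almost everywhere by Lemma \ref{lem:transport}. Taking $x=0$ shows that $\int f_0^n<\infty$. Then $I_n$ is continuous, by H\"older's inequality and the continuity of translation in $L^n(\BR)$. So $I_n=J_n$ everywhere, and $q_m=I_{m+1}/I_m$. Also $\Pi_n$ falls from $1$ to $0$ along every such line, so that
\[
\Pi_n(\theta\mid x)=\frac1{I_n(x)}\int_0^\infty L_n(\theta,x+s\one)\,\d s
=\frac1{I_n(x)}\int_{-\infty}^\theta L_n(\theta',x)\,\d\theta'.
\]
This is \eqref{eq:L}.

\medskip\noindent
\emph{Step 6: conclusion i).}
Now let the model be exponential. The function $\eta$ is continuous and injective, and it is increasing because $1-F_\theta(x)$ is. We take $t(x)$ and $\eta(\theta)$ as the variable and the parameter. If an end point of $\Theta$ belonged to the natural parameter space, $1-F_\theta(x)$ would have a limit in $(0,1)$ there. This is impossible for $\Pi_1$, so $\Theta$ is the whole natural parameter space.

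We use the theorem of \cite{Basu1955}, that an ancillary statistic is independent of a complete sufficient one. Thus $U$ is independent of $S_n$. Write $S(x_1,u)$ for the sum in the coordinates $(x_1,u)$. We claim that $S(\cdot,u)$ is monotone for each $u$. This is trivial for $n=1$, so let $n\ge2$.

Fix $\theta$, let $\nu$ be the law of $S_n$, and let $k=L_n/J_n$. For an open set $G$,
\[
\int1\{S(x_1,u)\in G\}\,k(x_1,u)\,\d x_1\le\nu(G).
\]
Indeed, equality holds for almost every $u$ by independence, and Fatou's lemma extends the inequality to every $u$. If $t$ is a critical value of some $S(\cdot,u)$, Taylor's theorem now shows that $\nu(t-\delta,t+\delta)$ is at least a positive multiple of $\sqrt\delta$ for small $\delta$. A distribution function has a finite derivative almost everywhere, so all these critical values together form a Lebesgue null set.

Suppose that $S(\cdot,u)$ is not monotone. Then on some compact interval its maximum, or its minimum, is attained only in the interior. This persists under small changes of $u_{n-1}$. The extreme value is continuous and strictly increasing in $u_{n-1}$, because $S$ is. So the critical values fill an interval, a contradiction which proves the claim.

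By the claim, independence and Lemma \ref{lem:transport}, for almost every $u$ the function $\Pi_n(\theta\mid x)$ equals $R_n(s_n,\theta)$ if $S(\cdot,u)$ increases, and $1-R_n(s_n,\theta)$ if it decreases. The latter is strictly decreasing in $\theta$ and cannot occur. By continuity, $\Pi_n(\theta\mid x)=R_n(s_n,\theta)$ everywhere. Equation \eqref{eq:coh} becomes
\begin{equation}\label{eq:unique}
\P_\theta(S_m\ge s_m)=\int\P_\theta(S_{m+1}\ge s_m+y)\,Q_m(\d y\mid x)=\E_\theta\,Q_m(S_{m+1}-s_m\mid x),
\end{equation}
where $Q_m$ is extended by $0$ and $1$ outside $\X$. Since $S_{m+1}$ is complete, $t\mapsto Q_m(t-s_m\mid x)$ is a version of $K_m(s_m,t)$. It is continuous and nondecreasing. So the model is in (E) and \eqref{eq:E} holds. \qed

\subsection{Proof of Proposition \ref{prop}}

Write $\tau(x_1,u_{1:\infty})=\limsup T_m$, which is nondecreasing in $x_1$. Under $\P_\theta$ we have $\tau(X_1,U_{1:\infty})=\theta$ almost surely. Outside a null set, therefore, for all $x_1$,
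\[
\{\tau(x_1,U_{1:\infty})<\theta\}\subset\{X_1>x_1\}\subset\{\tau(x_1,U_{1:\infty})\le\theta\}.
\]
Condition on $U_{1:n-1}=u$. The remaining innovations have the same law as the imputed ones, so for almost every $u$
\[
\Pi_n(\theta-\mid x)\le\P_\theta(X_1>x_1\mid u)\le\Pi_n(\theta\mid x).
\]
Use the first inequality along a sequence $\theta_j\downarrow\theta$. The conditional densities $L_n(\theta_j,\cdot)/J_n$ converge pointwise, and Scheff\'e's theorem gives $\Pi_n(\theta\mid x)\le\P_\theta(X_1>x_1\mid u)$. So $\Pi_n(\theta\mid\cdot)$ is the conditional survival function of $X_1$ given $U_{1:n-1}$, and exactness follows. \qed

\section{Illustrations}

\subsection{Normal model}

For a normal mean with known variance $\sigma^2$, formula \eqref{eq:E} gives
\[
T_{m+1}=T_m+\sigma Z_m/\sqrt{m(m+1)},
\]
with $Z_m$ standard normal. The variances of the steps telescope to $\sigma^2/n$. The plug-in recursion has $m+1$ in place of $\sqrt{m(m+1)}$. This model and that of Section \ref{ss:gamma} can each be put in both classes.

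\subsection{Hyperbolic secant model}

Let $f_\theta(x)=e^{\theta x}h(x)\cos\theta$ for $|\theta|<\pi/2$, where $h(x)=1/\{2\cosh(\pi x/2)\}$. As $h$ is log-concave, Theorem \ref{th:exist} applies, with $T_m=\arctan(S_m/m)$. Evaluating \eqref{eq:Kformula} for the first step gives
\[
Q_1(y\mid x)=\frac12+\frac{\log\cosh(\pi y/2)-\log\cosh(\pi x/2)}{\pi(x+y)},
\]
extended by continuity at $y=-x$. By Lindley's theorem no prior yields this Doob fiducial distribution.

The recursion is regular. In the strip $|{\rm Im}\,x|<1/2$ the function $h$ is holomorphic and decays exponentially, and each $h_m$ is holomorphic and bounded. Hence
\[
Q_m(y\mid x_{1:m})=\frac1{h_{m+1}(s_m+y)}\int_0^\infty h_m(s_m+w)\,h(y-w)\,\d w
\]
is analytic, and $\Pi_n$ is smooth. The density $q_m$ is the covariance of $1(S_m\ge s_m)$ and $(\log h)'(t-S_m)$ given $S_{m+1}=t$, at $t=s_m+y$. This is positive because $\log h$ is strictly concave. So case i) of Theorem \ref{th:main} is not contained in case ii).

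Theorem \ref{th:exist} also covers the gamma model with unknown shape and known scale, since the logarithm of an observation has $h(x)=\exp(-e^x)$.

\subsection{An exponential family outside (E)}

Let $h$ be the equal mixture of three normal densities with means $0,2,3$ and variance $\sigma^2$. As $\sigma\to0$, the continuous version \eqref{eq:Kformula} has $K_1(5/2,3)\to1/2$ and $K_1(5/2,4)\to0$. So the monotonicity in (E) fails for small $\sigma$. Fisher's distribution exists here for every $n$ and has exact coverage. Nevertheless, by \eqref{eq:unique}, no recursion of any kind, smooth or not, has these distributions as its $\Pi_n$.

\subsection{Weighted logistic model}

Let $f_\theta(x)=c(\theta)w(x)g(x-\theta)$ on $\BR$. Here $g$ is the logistic density and $w$ is smooth, nonconstant, and bounded away from $0$ and $\infty$. The likelihood ratio is monotone, and Fisher's distribution exists for one observation. The function $L_n(\theta,x)/c(\theta)^n$ is rational in $e^\theta$, with poles at the points $-e^{x_i}$. A finite-dimensional space of rational functions has finitely many poles in all, so (B) holds. In particular the model is not exponential, since (B) fails along a curve with constant sufficient statistic.

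Suppose that it is a location family in some coordinates $y(x)$ and $\mu(\theta)$. The range of $\log(f_\theta/f_{\theta'})$ has length $2|\theta-\theta'|$, and this must be a function of $\mu(\theta)-\mu(\theta')$. So $\mu$ is affine. Exchanging the roles of $x$ and $\theta$ shows that $y$ is affine. The slopes agree, because $\partial_x\partial_\theta\log f_\theta(x)$ is a nonconstant function of $x-\theta$. Then $c(\theta)w(x)$ is a function of $x-\theta$, so $\log w$ is affine, which is impossible.

By Theorem \ref{th:main} there is no smooth, exact, order-free recursion, however close $w$ is to a constant.

\subsection{Weibull model and correlation coefficients}

In the Weibull shape model of \cite{BHW2025}, $F_\theta(1)$ does not depend on $\theta$. Lemma \ref{lem:transport} alone then excludes a smooth exact recursion.

Finally, let each observation be the correlation coefficient from a bivariate normal sample of a fixed size $k\ge3$. A single such observation was the example of \cite{Fisher1930}. His distribution is not a posterior for this model \citep[Section 5.2]{TL2015}, so the model is not a location family. Up to terms in $\theta$ alone and $x$ alone, $\log f_\theta(x)=\psi(\theta x)$, where
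\[
\psi(z)=\log\int_0^\infty(\cosh w-z)^{1-k}\,\d w .
\]
Here $\psi'(0)>0$ and $\psi''(0)>0$. The mixed derivative of $\psi(\theta x)$ is thus a nonzero constant on both axes without being constant. It cannot be a function of $\theta$ times a function of $x$, so the model is not exponential. Fisher's first fiducial distribution therefore has no regular, exact, order-free continuation to repeated studies.

\section{Discussion}

The sequential definition of \cite{BHW2025} contains Fisher's two exact constructions, subject to the conditions in (E) and (L). In exponential families it gives his distribution a predictive interpretation which is unavailable to a Bayesian. Theorem \ref{th:main} shows that, among regular order-free recursions, exactness goes no further. In any other model, calibration in the sense of Definition \ref{def:exact} can only be approximate.

The converse has three limits. It uses (A) or (B) to pass from local to global statements, and we do not know whether smoothness alone suffices in every model. It concerns joint calibration from the first observation onwards, and does not exclude recursions whose intervals have only exact marginal coverage. Lastly, the parameter and the observations are real. For a vector parameter the level sets of the innovations are no longer curves, and one expects models in which sufficiency and invariance each account for part of the parameter. Their classification is open.

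\end{document}
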